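# A Short Proof of Quasi-Concavity for Caching with a Finite Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hit ratio of a finite cache that is shared over time is revisited. Chen and Poor expressed it as a concave nondecreasing function times the complement of the Erlang B probability. They proved that this product is quasi-concave under a family of coefficient inequalities, which they checked by computer for buffer sizes $L\le 1000$. Here, a self-contained proof of a few lines is given for every integer $L\ge1$. It uses a chord and a change of variable, and needs no derivatives, computation, or known convexity property of the Erlang formula. The same argument covers every real $L\ge 1$, while the statement fails for $0<L<1$. The convexity of lost traffic follows as a corollary. For integer effective buffer sizes, an exact test for the optimality of the longest useful mean caching time, when that time is finite, is also obtained.

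**Index Terms.** Caching, hit ratio, Erlang B formula, quasi-concavity, rule of signs.

## I. Introduction

A cache spends storage in order to save transmissions. Maddah-Ali and Niesen quantified this exchange for a fixed library [1]. When content loses its value with age, the user must also decide how long to keep each item. Keeping items longer catches more requests, but it also fills the buffer and turns new items away.

Chen and Poor analyzed this conflict in [2]. They reduced the design of a finite cache to maximizing a function of the form

$$h_L(s)=h(s)\,[1-B(L,s)],$$

where $h$ is concave and increasing and $B$ is the Erlang B formula. Both their search procedure and their decentralized finite-buffer policy rest on the quasi-concavity of $h_L$ [2, Theorem 8], which we regard as the main theorem of that work. Its proof differentiates $h_L$ twice and arrives at a polynomial whose coefficients fall into six cases. The signs of one group of coefficients remain a hypothesis of the theorem. They were checked by computer for $L\le1000$, and quasi-concavity for all $L\ge1$ was conjectured.

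A second route is available from queueing theory. Harel [3] and Krishnan [4] showed that the lost traffic $sB(n,s)$ is convex in $s$ for integer $n$. Since

$$\frac1{1-B(L,s)}=1+\frac{s}{L}B(L-1,s), \tag{1}$$

the function $h_L$ is a concave function divided by a positive convex one. The conjecture for integer $L$ can therefore be deduced from [3], [4]. Elmachtoub and Shi [5] likewise used the result of [3] for pricing in the Erlang model, which they treated as a concave fractional program. For real $L\ge1$, the required convexity can be deduced from the Berwald–Borell moment inequality, in the form given by Klartag and Lehec [6, Lemma 2.1]. These deductions leave the work to the quoted result, because the convexity of (1) is itself a special case of the theorem, as Section III-C shows.

In this paper, we prove the theorem directly and without the coefficient hypothesis. The idea is to replace $h$ by a chord before clearing denominators. The resulting polynomial has degree $L$, and its coefficients in the basis $s^k/k!$ form an arithmetic progression, apart from the last one. After division by a power of $s$ and a change of variable, every term is concave. This one step replaces both the coefficient analysis of [2] and the convexity theorem of [3], [4].

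Dividing by the power at which the coefficients change sign is Laguerre's device for proving Descartes' rule of signs [7, Part Five]. The principle behind it is variation diminution [8], which Karp, Vishnyakova, and Zhang applied to the unimodality of general ratios of series and integrals [9]. Our contribution is the reduction to a case that can be settled by inspection. None of the results in [2]–[9] is used in our proofs.

Section II describes the model. Section III proves the main theorem, and its first subsection can be read alone, given Eq. (2). Section IV draws the consequences for cache design, and Section V concludes. The Appendix treats noninteger buffer sizes.

## II. System Model

We follow the model of [2]. Items of equal size arrive at rate $\lambda$, and each belongs to one of finitely many classes. An item is requested after a delay $X\in(0,\infty]$, whose law depends on its class. The value $X=\infty$ means that it is never requested, and has overall probability $q$.

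A policy assigns each item a maximum caching time $T$, drawn from a class-dependent law and independent of $X$ given the class. With an infinite buffer, the hit ratio is $\Pr\{X\le T,\ X<\infty\}$ and the mean caching time is $\mathbb E\min\{X,T\}$. Let $\breve r(s)$ be the supremum of the hit ratio over policies with mean caching time at most $s$.

**Lemma 1.** *The function $\breve r$ is concave and nondecreasing, with $\breve r(0)=0$ and $\sup\breve r=1-q$.*

*Proof.* Choosing at random between two policies averages both the hit ratio and the mean caching time, which gives concavity. A larger $s$ allows more policies, and $s=0$ forces $T=0$. The hit ratio never exceeds $1-q$, and it tends to $1-q$ for constant $T\to\infty$. ∎

Let $s^{\sup}=\inf\{s:\breve r(s)=1-q\}$ be the longest useful mean caching time. We assume that it is positive, and allow it to be infinite.

Now let the buffer hold $L$ items, so that an arrival is dropped when the buffer is full. The Erlang B formula for offered load $s$ is defined by

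$$1-B(L,s)=\frac{E_{L-1}(s)}{E_L(s)},\qquad E_n(s)=\sum_{k=0}^n\frac{s^k}{k!}, \tag{2}$$

with $E_{-1}=0$. The design problem of [2] is to maximize

$$r(L,s)=\breve r(s)\,[1-B(uL,u\lambda s)] \tag{3}$$

over finite $s$ with $0\le s\le s^{\sup}$. For Poisson arrivals, $u=1$ and the blocking formula is exact. For other arrivals, $u\in(0,1]$ accounts for burstiness, and (3) comes from a heavy-traffic approximation. Our results concern the objective (3) itself.

The effective buffer size $uL$ need not be an integer. For real $L>0$, we use the standard continuation [10]

$$\frac1{B(L,s)}=s\int_0^\infty e^{-st}(1+t)^L\,dt\quad(s>0),\qquad B(L,0)=0. \tag{4}$$

For integer $L$, the binomial expansion of $(1+t)^L$ recovers (2).

## III. Quasi-Concavity with Finite Buffer

In this section, $I\subseteq[0,\infty)$ is an interval. A function $\varphi$ is *quasi-concave* on $I$ if $\varphi(s)\ge\min\{\varphi(s_1),\varphi(s_2)\}$ whenever $s_1<s<s_2$ lie in $I$.

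### A. Integer Buffer Size

The following theorem contains [2, Theorem 8] and removes its coefficient hypothesis. The function $h$ need not be smooth or positive.

**Theorem 1.** *Let $L\ge1$ be an integer, and let $h:I\to\mathbb R$ be concave and nondecreasing. Then $h_L(s)=h(s)[1-B(L,s)]$ is quasi-concave on $I$.*

*Proof.* Fix $s_1<s_2$ in $I$ and put $c=\min\{h_L(s_1),h_L(s_2)\}$. Let $\ell(s)=\alpha+\beta s$ agree with $h$ at $s_1$ and $s_2$. Then $\beta\ge0$, and $h\ge\ell$ on $[s_1,s_2]$. By (2), the polynomial

$$D(s)=\ell(s)E_{L-1}(s)-cE_L(s)=\sum_{k=0}^{L}a_k\frac{s^k}{k!}$$

is nonnegative at $s_1$ and $s_2$, and it suffices to show that it is nonnegative between them. Its coefficients are

$$a_k=\alpha-c+\beta k\quad(0\le k<L),\qquad a_L=\beta L-c, \tag{5}$$

so $a_0\le a_1\le\dots\le a_{L-1}$. Let $m$ be the least $k<L$ with $a_k\ge0$, or $m=L-1$ if there is none. In the increasing variable $x=s^{L-m}$,

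$$\frac{D(s)}{s^m}=\sum_{k=0}^{L}\frac{a_k}{k!}\,x^{\frac{k-m}{L-m}}. \tag{6}$$

(If $s_1=0$, then $a_0=D(0)\ge0$, so $m=0$ and no division occurs.) Every term of (6) is concave in $x$:

- For $k<m$, the coefficient and the exponent are both negative.
- For $m<k<L$, the coefficient is nonnegative and the exponent lies in $(0,1)$.
- The terms $k=m$ and $k=L$ are constant and linear, respectively.

A concave function that is nonnegative at two points is nonnegative between them. Hence $D\ge0$ on $[s_1,s_2]$. ∎

Eq. (5) has a queueing interpretation. Let $Q$ be the stationary number of cached items under Poisson arrivals with load $s$. Little's law gives $\mathbb EQ=s[1-B(L,s)]$, and so

$$\ell(s)[1-B(L,s)]=\mathbb E\big[\alpha\mathbf 1_{\{Q<L\}}+\beta Q\big].$$

The quantity in brackets can decrease with $Q$ only at the step that fills the buffer. The substitution in (6) makes that term linear, so its sign does not matter.

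### B. Real Buffer Size

Bursty arrivals call for the following extension. It is proved in the Appendix by the same argument, with an integral in place of the sum.

**Theorem 2.** *With $B$ defined by (4), Theorem 1 holds for every real $L\ge1$. For each $0<L<1$, it fails for $I=[0,\infty)$ and $h(s)=1+2s/L$.*

### C. Convexity of the Lost Traffic

We next recover the result on which the second route of Section I depends.

**Corollary 1.** *For every real $L\ge1$, the function $f(s)=1/[1-B(L,s)]$ is convex on $[0,\infty)$.*

*Proof.* By (4), $1/B(L,s)=\int_0^\infty e^{-v}(1+v/s)^L\,dv$, so $f$ is increasing. Its chord $\ell$ over any interval $[s_1,s_2]$ is therefore an admissible $h$. The quasi-concave function $\ell/f$ equals $1$ at both endpoints, and hence $f\le\ell$ between them. ∎

For integer $L$, this needs only Theorem 1. By (1), it gives the convexity of $sB(n,s)$ for every integer $n\ge0$, as proved in [3], [4].

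## IV. Optimal Caching with Finite Buffer

We now apply the above results to the objective (3).

### A. Search for the Optimal Mean Caching Time

A quasi-concave function may have flat parts below its maximum, which would mislead a search. The next lemma rules them out.

**Lemma 2.** *Let $L\ge1$ be real, and let $h$ be concave and nondecreasing on $I$. If $s_1<s_0<s_2$ lie in $I$ and $h_L(s_0)=\min\{h_L(s_1),h_L(s_2)\}$, then $s_0$ maximizes $h_L$ on $I$.*

*Proof.* Take $c$, $\ell$, and $D$ from the proof of Theorem 1, or of Theorem 2 if $L$ is not an integer. The equality forces $D(s_0)=0$ and $h(s_0)=\ell(s_0)$. A nonnegative function that is concave or monotone, and has an interior zero, vanishes on a subinterval. Thus $D$ vanishes on a subinterval, and by analyticity on all of $(0,\infty)$. By continuity, $\ell(s)[1-B(L,s)]=c$ for all $s\ge0$. The concave function $h$ meets the line $\ell$ at three points, so $h\le\ell$ on $I$. Hence $h_L\le c$ on $I$. ∎

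**Corollary 2.** *If $uL\ge1$, then $r(L,s)$ is quasi-concave in $s$. Moreover, if $s<s'$ and $r(L,s)\le r(L,s')$, then no point to the left of $s$ has a larger value than $s'$. The mirror statement also holds.*

*Proof.* Apply Theorems 1 and 2 with buffer size $uL$ and $h(y)=\breve r(y/(u\lambda))$. Suppose that some $s''<s$ has $r(L,s'')>r(L,s')$. Quasi-concavity forces $r(L,s)=r(L,s')$. Lemma 2 then makes $s$ a maximizer, a contradiction. The mirror case is identical. ∎

Thus every comparison of two values safely discards part of the search interval, with no upper limit on the buffer size.

### B. Large and Small Buffers

In this subsection, $n=uL$ is a positive integer, as is always the case for Poisson arrivals. We first determine exactly when $s^{\sup}$ is optimal.

**Theorem 3.** *Let $n=uL$ be a positive integer and let $s^{\sup}<\infty$. Put $a=u\lambda s^{\sup}$, and let $\gamma$ be the left derivative of $\breve r$ at $s^{\sup}$. Then $s^{\sup}$ maximizes (3) if and only if*

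$$\gamma\ge u\lambda\,\breve r(s^{\sup})\,[B(n-1,a)-B(n,a)]. \tag{7}$$

*Proof.* Put $F(s)=E_n(u\lambda s)/E_{n-1}(u\lambda s)$ and $c=r(L,s^{\sup})\ge0$. By Corollary 1, the function $\breve r-cF$ is concave, and it vanishes at $s^{\sup}$. That point is optimal exactly when this function is nonpositive on $[0,s^{\sup}]$, that is, when its left derivative at $s^{\sup}$ is nonnegative. Since $E_k'=E_{k-1}$, we have $F'/F=u\lambda[B(n-1,a)-B(n,a)]$ at $s^{\sup}$. This gives (7). ∎

The sufficient conditions of [2, Theorems 5 and 6] all imply (7). Keeping a single term of $E_{n-1}(a)$, as is done there, bounds the right side of (7) by each of

$$u\lambda,\qquad \frac{u\lambda a}{n-1}\quad(n\ge2),\qquad \frac{u\lambda a^{n-1}}{(n-1)!}.$$

Let $\gamma>0$. The first bound is at most $\gamma$ if $\lambda\le\gamma$. The second is at most $\gamma$ if $L\ge\lambda^2s^{\sup}/\gamma+1/u$. For the third, suppose that $L\ge e^2\lambda s^{\sup}$, so that $ea/n\le 1/e$. Then $n!\ge\sqrt n\,(n/e)^n$ gives

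$$\frac{u\lambda a^{n-1}}{(n-1)!}\le\frac{\sqrt{ea}}{s^{\sup}}\Big(\frac{ea}{n}\Big)^{n-\frac12}\le e^{1-n}\sqrt{\frac{\lambda}{us^{\sup}}}.$$

This is at most $\gamma$ if, in addition, $L\ge\frac1{2u}\ln\frac{\lambda e^2}{us^{\sup}}-\frac1u\ln\gamma$.

Finally, we state the demand-limited and buffer-limited regimes of [2] as limits. They concern the optimal value only, and we make no claim about the approximate optimizer $L/\lambda$ of [2, Theorem 7].

**Theorem 4.** *Fix $u$, let $n=uL$ be a positive integer, and let $r^*$ be the supremum of (3). For fixed $\lambda$, we have $r^*\to1-q$ as $n\to\infty$. For fixed $L$, we have $\lambda r^*\to L\breve r'(0)$ as $\lambda\to\infty$, where the right derivative $\breve r'(0)$ may be infinite.*

*Proof.* We have $r^*\le1-q$, and $B(n,y)\to0$ as $n\to\infty$ for fixed $y$. The first limit thus follows from Lemma 1. For the second, let $s>0$ and $y=u\lambda s$, and write

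$$\lambda r(L,s)=L\cdot\frac{\breve r(s)}{s}\cdot\frac{yE_{n-1}(y)}{nE_n(y)}.$$

Since $yE_{n-1}(y)=\sum_{k\le n}ky^k/k!$, the last factor is at most $1$ and tends to $1$ as $y\to\infty$. Hence $\lambda r^*\to L\sup_{s>0}\breve r(s)/s$, which equals $L\breve r'(0)$ by Lemma 1. ∎

## V. Conclusions

We have proved the quasi-concavity theorem of Chen and Poor for every integer buffer size by comparing the concave factor with a chord. The comparison produces coefficients in arithmetic progression, and one change of variable then makes every term concave. The argument extends to real buffer sizes $L\ge1$, and this range cannot be enlarged for general $h$. As a result, the finite-buffer objective can be maximized by interval search whenever $uL\ge1$.

## Appendix: Proof of Theorem 2

For $s>0$, put $J(s)=L\int_0^\infty e^{-st}(1+t)^{L-1}dt$. Integration by parts, first in (4) and then in $J$, gives

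$$1-B(L,s)=\frac{J(s)}{1+J(s)},\qquad sJ(s)=L+L(L-1)\int_0^\infty e^{-st}(1+t)^{L-2}dt. \tag{8}$$

Since $J(s)\to\infty$ as $s\to0$, the function $B(L,\cdot)$ is continuous at $0$.

Let $L\ge1$, and choose $s_1$, $s_2$, $c$, and $\ell(s)=\alpha+\beta s$ as in the proof of Theorem 1. It suffices to show that

$$D(s)=[1+J(s)]\,\big\{\ell(s)[1-B(L,s)]-c\big\}$$

is nonnegative on $(s_1,s_2)$. We know that $D(s_2)\ge0$, and that $D(s_1)\ge0$ if $s_1>0$. By (8),

$$D(s)=\beta L-c+L\int_0^\infty e^{-st}(1+t)^{L-2}g(t)\,dt,\qquad g(t)=(\alpha-c)(1+t)+\beta(L-1).$$

If $s_1=0$, then $\alpha=h_L(0)\ge c$, so $g\ge0$. Hence $D$ is nonincreasing, and $D\ge D(s_2)\ge0$ on $(0,s_2]$.

Now let $s_1>0$. If $g$ does not change sign on $(0,\infty)$, then $D$ is monotone and the claim follows. Otherwise, $\beta(L-1)\ge0$ forces $\alpha-c<0$. The affine function $g$ is then positive before some $\tau>0$ and negative after it. With $x=e^{\tau s}>1$,

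$$xD(s)=(\beta L-c)x+L\int_0^\infty(1+t)^{L-2}g(t)\,x^{1-t/\tau}\,dt.$$

For $0<t<\tau$, the coefficient is positive and the exponent lies in $(0,1)$. For $t>\tau$, both are negative. The right side is therefore concave in $x$. It is nonnegative at both endpoints, and hence between them. This proves the first assertion.

Next let $0<L<1$ and $h(s)=1+2s/L$. Substituting $v=st$ in (4) gives

$$\frac{s^L}{B(L,s)}=\int_0^\infty e^{-v}(s+v)^L\,dv\to\Gamma(L+1)\qquad(s\to0).$$

Thus $h_L(s)=1-s^L/\Gamma(L+1)+o(s^L)$, which is below $h_L(0)=1$ for small $s>0$. On the other hand, (8) gives $s[1-B(L,s)]\to L$ as $s\to\infty$, so $h_L(s)\to2$. Hence $h_L$ is not quasi-concave. ∎
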